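# Analog Network Coding in the Bounded-SNR Regime: First-Order Capacity of Deep Clustered Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Cai [1] studied analog network coding (ANC) in layered Gaussian networks where one layer of relays fails the high-SNR condition. We study networks where every relay layer fails it. Each of the $L-1$ relay layers has $r$ clusters of $n$ unit-power relays. Consecutive layers are joined by cluster-to-cluster gains $\mathbf H/n$, where $\mathbf H$ is a fixed real matrix without zero entries, and the terminals have $r$ antennas. We prove that, as $n\to\infty$ with $L/\ln n\to\lambda\in(0,\infty]$, the capacity over all coding schemes is $(d(\lambda)+o(1))\frac12\ln n$. The constant $d(\lambda)$ is a multi-letter expression in the singular values of the global encoding matrices of ANC, and $d(\infty)$ is an optimized Lyapunov dimension. For finite $\lambda$, block ANC attains this rate. For $\lambda=\infty$, ANC with occasional regeneration attains it, however large the depth. We evaluate $d$ in closed form for two classes of matrices, including all those of rank one. In particular, the equal-gain network with fixed received SNR $P$ has capacity $(\min\{P,1\}+o(1))\frac12\ln n$ at every depth $L\ge\ln n$. At $P=1/4$, its cut-set bound is asymptotically at least twice its capacity.

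## I. Introduction

In a noiseless network, linear operations at the nodes suffice to achieve capacity [2]. Analog network coding [3] carries this idea to wireless networks, where a linear relay also forwards noise. Marić, Goldsmith and Médard [4] showed that ANC approaches the capacity of a layered network when all relays have high SNR. Liu and Cai [1], [5] allowed one layer to be noisy, and remarked that networks with arbitrarily many noisy relays were beyond their analysis. Agnihotri, Jaggi and Chen [6] studied the best scalar amplification gains at general SNR. These works leave open how much an arbitrary code can achieve when all relays are noisy.

For two hops, many weak relays can stand in for a strong one. Gastpar and Vetterli [7] showed that amplification approaches capacity as their number grows. Niesen and Diggavi [8] approximated the capacity of the symmetric diamond network within 1.8 bits, using Schein's bursty amplify-and-forward [9].

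For many hops, the general approximation of [10] has a gap linear in the number of nodes. Kolte, Özgür and El Gamal [11] made the gap logarithmic in the depth for certain layered networks. Niesen, Nazer and Whiting [12] removed the dependence on depth under fading, with a gap that grows with the width. Simmons, Coon and Warsi [13] used Lyapunov exponents to analyze amplify-and-forward over chains of random MIMO channels. For unrestricted Gaussian networks, capacity can be uncomputable [14].

We consider networks that are both wide and deep, with bounded received power at every relay. The $n$ relays of a cluster can together resolve a signal to noise variance $1/n$, but no single relay can decode at a rate that grows with $n$. For any fixed cluster gain matrix without zero entries, and any depth $L$ with $L/\ln n\to\lambda\in(0,\infty]$, we determine the capacity up to $o(\ln n)$. The answer depends only on how many signal dimensions *linear* relays can keep from decaying, and on how fast the others decay.

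The simplest case is one cluster per layer, with fixed received SNR $P$ and $L\ge n$. Scalar ANC, decode-and-forward, and the independent-input schemes of [10], [11] all have bounded rate there. The capacity is nevertheless $(\min\{P,1\}+o(1))\frac12\ln n$. The cut-set bound does not give this value in general, so both a converse and a coding scheme are needed.

Several ideas in the proofs have earlier sources.

- The Lyapunov dimension is due to Kaplan and Yorke [15]. Our converse is an information-theoretic counterpart of the dimension bounds of Douady and Oesterlé [16] and Ledrappier [17]. Here the maps need not be smooth, and the estimates must be uniform in the block length.
- Liu and Özgür [18] used the Gaussian semigroup in a relay converse, through reverse hypercontractivity.
- Our scheme uses bursty transmission [9], superposition coding [19], and the subtract-and-amplify step of pipelined analog-to-digital converters.

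Section II gives the model and the encoding matrices. Section III shows that the power constraint forces every relay code to act locally like ANC. Section IV proves the matching upper and lower bounds. Section V evaluates them in examples, and Section VI concludes.

Logarithms are natural, and $\ln^+x=\max\{\ln x,0\}$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$.

## II. Network Model

The source is at layer $0$ and the destination at layer $L\ge3$. Each layer $l=1,\dots,L-1$ has $r$ clusters of $n$ full-duplex single-antenna relays. Fix a real $r\times r$ matrix $\mathbf H=(h_{kj})$ with no zero entry, known to all nodes, and put $F=\|\mathbf H\|_F^2$.

The gain from each relay of cluster $j$ to each relay of cluster $k$ in the next layer is $h_{kj}/n$. Thus relay $i$ of cluster $k$ in layer $l$ receives $y_{l,k,i}$ and transmits $x_{l,k,i}$, where

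$$
y_{l,k,i}=s_{l,k}+z_{l,k,i},\qquad s_{l+1,k}=\sum_j h_{kj}\bar x_{l,j},\qquad \bar x_{l,j}=\frac1n\sum_{i=1}^n x_{l,j,i}. \tag{1}
$$

All noises are independent standard Gaussians. In layers $2,\dots,L-1$, the largest received power at a relay of cluster $k$ is

$$
P_{R,k}=\Big(\sum_j|h_{kj}|\Big)^2 .
$$

This is the quantity that [1] and [4] send to infinity. Here it is fixed.

We consider two kinds of terminals.

- With **$r$-antenna terminals**, source antenna $k$ sends $s_{1,k}$, and destination antenna $k$ receives $\sqrt n\,\bar x_{L-1,k}$ in unit noise. The capacity is $C(n,L)$.
- With **single-antenna terminals**, every $s_{1,k}$ equals the source symbol, and the destination receives $\sqrt n\sum_k\bar x_{L-1,k}$ in unit noise. The capacity is $C_1(n,L)$.

As in [1], the power received at the destination grows with the number of relays.

In a code of length $m$, a relay applies any measurable function to its received block. Every transmit antenna obeys

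$$
E|\mathbf x|^2\le m. \tag{2}
$$

Since the network is layered, a delay of one block per layer makes such a code causal at no cost in rate. Capacity is defined by letting $m\to\infty$ with $n$ and $L$ fixed. Stacking the blocks of the $r$ clusters gives $\mathbf s_l\in\mathbb R^{rm}$ and $\mathbf s_{l+1}=\mathbf H_m\bar{\mathbf x}_l$, where $\mathbf H_m=\mathbf H\otimes\mathbf I_m$.

We use block versions of the encoding coefficients of [1].

**Definition 1 (Local Encoding Matrices).** A $(K,m)$ *ANC scheme* is a family of $m\times m$ matrices $\mathbf B_{l,k}$, $1\le l\le K$, $1\le k\le r$, with

$$
\|\mathbf B_{l,k}\|_F^2\le m. \tag{3}
$$

The left side is the energy that a relay applying $\mathbf B_{l,k}$ spends on its own noise.

**Definition 2 (Global Encoding Matrix).** With $\mathbf B_l=\mathrm{diag}(\mathbf B_{l,1},\dots,\mathbf B_{l,r})$, the global encoding matrix of the scheme is

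$$
\mathbf T=\mathbf H_m\mathbf B_K\cdots\mathbf H_m\mathbf B_1 .
$$

Condition (3) implies $\|\mathbf H_m\mathbf B_l\|_F^2\le Fm$. We will use Horn's inequality [20, Sec. 3.3],

$$
\prod_{i\le D}\sigma_i(\mathbf J_p\cdots\mathbf J_1)\le\prod_{l=1}^p\prod_{i\le D}\sigma_i(\mathbf J_l). \tag{4}
$$

Weak log-majorization implies weak majorization. Hence (4) and the arithmetic-geometric mean inequality give

$$
\sum_i\sigma_i(\mathbf J_p\cdots\mathbf J_1)^{2/p}\le\sum_i\prod_l\sigma_i(\mathbf J_l)^{2/p}\le\frac1p\sum_l\|\mathbf J_l\|_F^2. \tag{5}
$$

## III. Necessary Condition of Power Constraint

Liu and Cai gave a bound on the amplification gains that is sufficient for (2). The following theorem goes in the opposite direction and applies to nonlinear relays. Given a noisy view of its input, any layer is nearly affine, and its linear part satisfies (3) on average.

**Theorem 1.** *Take any code of length $m$ satisfying (2), any $1\le l\le L-2$, and $0<t\le1/4$. Let $\mathbf u=\mathbf s_l+\sqrt t\,\mathbf g$, where $\mathbf g$ is standard Gaussian and independent of everything else. There are a vector $\mathbf a$ and a matrix $\mathbf B=\mathrm{diag}(\mathbf B_{l,1},\dots,\mathbf B_{l,r})$, both functions of $\mathbf u$, such that*

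$$
\mathbf s_{l+1}=\mathbf a+\mathbf H_m\mathbf B\,\mathbf s_l+\mathbf e,\qquad E\|\mathbf B_{l,k}\|_F^2\le m,\qquad E|\mathbf e|^2\le Frm\Big(t^2+\frac1n\Big). \tag{6}
$$

*Proof.* Consider one cluster $k$, and let $\mathbf s,\mathbf u,\mathbf g,\bar{\mathbf x}$ denote its blocks. Let $f$ be the average of its $n$ relay functions, and let $\mathbf z$ be standard Gaussian. By (2) and convexity, $E|f(\mathbf s+\mathbf z)|^2\le m$.

Put $p(\mathbf u)=E_{\mathbf z}f(\mathbf u+\sqrt{1-t}\,\mathbf z)$. Since $f$ is square integrable against some unit-variance Gaussian, the Cauchy–Schwarz inequality shows that $p$ is finite and smooth everywhere. Let $\mathbf B_{l,k}=\nabla p(\mathbf u)$ be its Jacobian, and define

$$
\hat{\mathbf x}=p(\mathbf u)+t\,\Delta p(\mathbf u)+\mathbf B_{l,k}(\mathbf s-\mathbf u).
$$

Condition on $\mathbf s$ and expand $f(\mathbf s+\cdot)=\sum_{j\ge0}\phi_j$ into Hermite components of degree $j$. Write $\|\phi_j\|_2$ for the Gaussian $L^2$ norm. We use three standard facts [21, Ch. 1]:

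$$
p(\mathbf s+\sqrt t\,\mathbf g)=\sum_jt^{j/2}\phi_j(\mathbf g),\qquad(\Delta-\mathbf g\cdot\nabla)\phi_j=-j\phi_j,\qquad E\|\nabla\phi_j\|_F^2=j\|\phi_j\|_2^2 .
$$

Components of different degrees are orthogonal, and so are their gradients. Since $jt^{j-1}\le1$,

$$
E\big[\|\mathbf B_{l,k}\|_F^2\,\big|\,\mathbf s\big]=\sum_{j\ge1}jt^{j-1}\|\phi_j\|_2^2\le\sum_j\|\phi_j\|_2^2 .
$$

The last sum has expectation at most $m$.

With derivatives taken in $\mathbf g$, we have

$$
\hat{\mathbf x}=(1+\Delta-\mathbf g\cdot\nabla)\,p(\mathbf s+\sqrt t\,\mathbf g)=\sum_j(1-j)t^{j/2}\phi_j(\mathbf g).
$$

The term of degree one vanishes, so

$$
\bar{\mathbf x}-\hat{\mathbf x}=(\bar{\mathbf x}-\phi_0)+\sum_{j\ge2}(j-1)t^{j/2}\phi_j(\mathbf g).
$$

Given $\mathbf s$, the two terms on the right are independent and centered. The first is an average of $n$ conditionally independent centered vectors, so its mean square is at most $m/n$. The second has mean square at most $t^2m$, because $(j-1)^2t^j\le t^2$ for $j\ge2$ and $t\le1/4$.

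Stack the $r$ clusters and multiply by $\mathbf H_m$. Since $\|\mathbf H_m\|^2\le F$, this gives (6). ∎

## IV. Upper and Lower Bounds to Capacity

### A. Layered Network in Bounded-SNR Regime

**Definition 3.** A sequence of networks is in the *bounded-SNR regime with depth parameter* $\lambda\in(0,\infty]$ if $\mathbf H$ is fixed, $n\to\infty$ and $L/\ln n\to\lambda$.

**Definition 4 (Dimension of the Network).** Take a $(K,m)$ ANC scheme and a set $\mathcal D$ of $D\ge0$ indices of nonzero singular values of $\mathbf T$. Put

$$
\alpha=\frac Dm,\qquad\chi=\frac1{Km}\sum_{i\in\mathcal D}\ln\sigma_i(\mathbf T)^2 .
$$

Let $\mathcal A_K$ be the set of all such pairs $(\alpha,\chi)$, over all $m$. With the convention $\infty\cdot0=0$, define

$$
d(\lambda)=\inf_{K\ge1}\ \sup_{(\alpha,\chi)\in\mathcal A_K}\big(\alpha+\lambda\min\{\chi,0\}\big). \tag{7}
$$

In particular,

$$
d(\infty)=\inf_K\ \sup\{D/m:\ \sigma_1(\mathbf T)\cdots\sigma_D(\mathbf T)\ge1\}.
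$$

**Remark 1.** The pair $(\alpha,\chi)$ describes $\alpha$ signal dimensions per channel use, with log squared volume changing by $\chi$ per use and layer. Thus $d(\infty)$ is the largest dimension per use in which ANC can preserve volume. This is a Lyapunov dimension in the sense of [15], optimized over the relays.

By (4) and the arithmetic-geometric mean inequality, every pair in $\mathcal A_K$ satisfies

$$
\alpha\le\operatorname{rank}\mathbf H,\qquad\chi\le\alpha\ln(F/\alpha)\le F-\alpha. \tag{8}
$$

Running schemes in disjoint channel uses takes the direct sum of their matrices. It averages their pairs with weights proportional to the block lengths, so the closure of $\mathcal A_K$ is convex. This gives a dual form of (7).

**Lemma 1.** *Let $d'>d(\lambda)$. There are a finite $\mu\in(0,\lambda]$ and arbitrarily large $K$ such that the following holds with $\rho=e^{K/\mu}$. For every $m$ and all random local encoding matrices with $E\|\mathbf B_{l,k}\|_F^2\le m$,*

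$$
E\sum_i\ln^+\big(\rho\,\sigma_i(\mathbf T)^2\big)\le m\,d'\ln\rho. \tag{9}
$$

*Proof.* Choose $K$ and $d''<d'$ so that the supremum in (7) is less than $d''$. Consider the open cone with vertex $(d'',0)$ spanned by $(0,1)$ and $(1,-1/\lambda)$. On this cone, $\alpha+\lambda\min\{\chi,0\}>d''$. The cone is therefore disjoint from the closure of $\mathcal A_K$.

A separating line gives $(p_1,p_2)\ne0$ with $p_2\ge0$, $p_1\ge p_2/\lambda$, and

$$
p_1\alpha+p_2\chi\le p_1d''\quad\text{on }\mathcal A_K .
$$

Some pair has $\chi>0$. Indeed, let only cluster 1 transmit, in one coordinate and with gain $\sqrt m$. Then $\sigma_1(\mathbf T)\ge(|h_{11}|\sqrt m)^K>1$ for large $m$. Hence $p_1>0$. Put $\mu=p_2/p_1$. If this is zero, take instead a small positive $\mu$ and use $\chi\le F$. In both cases,

$$
\alpha+\mu\chi\le d'\quad\text{on }\mathcal A_K. \tag{10}
$$

Splitting a longer product into groups of $K$ layers and applying (4) shows that (10) also holds for every multiple of $K$.

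For a deterministic scheme, take $\mathcal D=\{i:\rho\sigma_i^2>1\}$. The sum in (9) then equals $m(\alpha+\mu\chi)\ln\rho$, so (10) proves (9).

For random matrices, take the direct sum of $N$ independent copies and append $\lceil\varepsilon Nm\rceil$ silent coordinates. By the strong law of large numbers, this almost surely satisfies (3) for all large $N$. Apply the deterministic bound and divide by $N$. Letting $N\to\infty$ and then $\varepsilon\to0$ gives (9). ∎

### B. Upper Bound to Capacity

**Theorem 2.** *In the bounded-SNR regime with depth parameter $\lambda$, both $C(n,L)$ and $C_1(n,L)$ are at most $(d(\lambda)+o(1))\frac12\ln n$.*

Fix a code of length $m$ with message $M$. Define the information at layer $l$ and resolution $t$ by

$$
I_l(t)=\frac1m I(M;\mathbf s_l+\sqrt t\,\mathbf g),
$$

where $\mathbf g$ is an independent standard Gaussian vector. The proof moves from the destination toward the source while coarsening the resolution, starting from $t=1/n$.

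We need two elementary bounds. Let $\mathbf g$ be standard Gaussian and independent of $(M,W,\boldsymbol\xi)$. Let $\mathbf a$ and $\boldsymbol\Gamma$ be functions of $W$. Then

$$
I(M;\boldsymbol\xi+\mathbf g\mid W)\le\tfrac12E|\boldsymbol\xi|^2, \tag{11}
$$

$$
I(M;\mathbf a+\boldsymbol\Gamma\boldsymbol\xi+\mathbf g\mid W)\le\tfrac12E\big[\ln\det(\mathbf I+\boldsymbol\Gamma\boldsymbol\Gamma^T)+|\boldsymbol\xi|^2\big]. \tag{12}
$$

To see this, bound each mutual information by the expected divergence of the output law given $(M,W,\boldsymbol\xi)$ from a law that depends only on $W$. For (11), use $\mathcal N(0,\mathbf I)$. For (12), use $\mathcal N(\mathbf a,\mathbf I+\boldsymbol\Gamma\boldsymbol\Gamma^T)$ and note that both $(\mathbf I+\boldsymbol\Gamma\boldsymbol\Gamma^T)^{-1}$ and $\boldsymbol\Gamma^T(\mathbf I+\boldsymbol\Gamma\boldsymbol\Gamma^T)^{-1}\boldsymbol\Gamma$ are at most the identity. The vector $\boldsymbol\xi$ is allowed to depend on $W$.

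**Lemma 2.** *For every $K\ge1$ and $\rho\ge1$ there is a constant $c=c(\mathbf H,K,\rho)$ with the following property. For every code, every $1\le l\le L-1-K$ and every $t\in[c/n,1/c]$,*

$$
I_{l+K}(t)\le I_l(\rho t)+\frac1{2m}E\sum_i\ln^+\big(\rho\,\sigma_i(\mathbf T)^2\big)+3r, \tag{13}
$$

*where $\mathbf T$ is the global encoding matrix of some $K$ layers of random local matrices, each with expected squared Frobenius norm at most $m$.*

The point is that the error $3r$ depends on neither $K$ nor $m$.

*Proof.* Renumber the layers $l,\dots,l+K$ as $0,\dots,K$. Choose $\tau$ so large that $\varepsilon=K^2\rho/\tau$ satisfies $K^3(F+r)\varepsilon^{1/K}\le1$. In particular $\varepsilon\le1$ and $\tau\ge\rho$. Let $c=\max\{4\tau,\,2KFr\tau^3\}$, and put

$$
t_0=\rho t,\qquad t_1=\dots=t_{K-1}=\tau t,\qquad t_K=t .
$$

Let all $\mathbf g_j,\mathbf g'_j$ be independent standard Gaussian vectors, and put $\mathbf u_j=\mathbf s_j+\sqrt{t_j}\,\mathbf g_j$. Since $t_j\le\tau t\le1/4$, Theorem 1 gives

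$$
\mathbf s_{j+1}=\mathbf a_j+\mathbf J_j\mathbf s_j+\mathbf e_j\qquad(0\le j<K).
$$

Here $\mathbf a_j$ and $\mathbf J_j=\mathbf H_m\mathbf B_j$ are functions of $\mathbf u_j$, and $E\|\mathbf J_j\|_F^2\le Fm$. Put $\mathbf v_j=\mathbf e_j+\sqrt{t/\tau}\,\mathbf g'_j$. We bound $I(M;\mathbf u_K)$ by applying the chain rule to

$$
I(M;\mathbf u_0,\mathbf v_0,\mathbf u_1,\mathbf v_1,\dots,\mathbf v_{K-1},\mathbf u_K).
$$

The first term is $mI_0(\rho t)$.

*The terms $\mathbf v_j$.* By (11) and (6), their total is at most

$$
\frac{KFrm}2\Big(\tau^3t+\frac{\tau}{nt}\Big)\le\frac m2 .
$$

*The terms $\mathbf u_j$, $j\ge1$.* Define the predictions $\hat{\mathbf s}_0=\mathbf u_0$ and $\hat{\mathbf s}_{j+1}=\mathbf a_j+\mathbf J_j\hat{\mathbf s}_j+\mathbf v_j$. Let $\mathbf T_{j,i}=\mathbf J_{j-1}\cdots\mathbf J_i$, with $\mathbf T_{j,j}=\mathbf I$, and let $\mathbf T=\mathbf T_{K,0}$. By induction,

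$$
\hat{\mathbf s}_j-\mathbf s_j=\sqrt{\rho t}\,\mathbf T_{j,0}\,\mathbf g_0+\sqrt{t/\tau}\sum_{i=1}^j\mathbf T_{j,i}\,\mathbf g'_{i-1}. \tag{14}
$$

The vector $\hat{\mathbf s}_j$ and the matrices $\mathbf T_{j,i}$ are functions of the observations that precede $\mathbf u_j$. The vector $\mathbf g_j$ is independent of those observations, of $M$, and of the Gaussian vectors in (14), taken jointly. We may therefore apply (12) to $\mathbf u_j/\sqrt{t_j}$, with the following choices.

- For $0<j<K$, take $\boldsymbol\xi=K^{-1}(\mathbf g_0,\mathbf g'_0,\dots,\mathbf g'_{j-1})$. Then $E|\boldsymbol\xi|^2\le rm/K$ and $\boldsymbol\Gamma\boldsymbol\Gamma^T\preceq\varepsilon\sum_{i=0}^j\mathbf T_{j,i}\mathbf T_{j,i}^T$.
- For $j=K$, take $\boldsymbol\xi=(\mathbf g_0,K^{-1/2}\mathbf g'_0,\dots,K^{-1/2}\mathbf g'_{K-1})$. Then $E|\boldsymbol\xi|^2=2rm$ and $\boldsymbol\Gamma\boldsymbol\Gamma^T\preceq\rho\mathbf T\mathbf T^T+\varepsilon\sum_{i=1}^K\mathbf T_{K,i}\mathbf T_{K,i}^T$.

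The quantities $E|\boldsymbol\xi|^2$ sum to at most $3rm$. The function $\ln\det(\mathbf I+\cdot)$ is increasing and subadditive on positive semidefinite matrices. The determinants therefore contribute at most one term

$$
\ln\det(\mathbf I+\rho\mathbf T\mathbf T^T)\le\sum_i\ln^+\big(\rho\,\sigma_i(\mathbf T)^2\big)+rm\ln2
$$

and $K^2$ terms of the form $\ln\det(\mathbf I+\varepsilon\mathbf T_{j,i}\mathbf T_{j,i}^T)$.

Suppose that $\mathbf T_{j,i}$ has $p\ge1$ factors. By $\ln(1+x)\le px^{1/p}$ and (5), the corresponding term has expectation at most $K\varepsilon^{1/K}Fm$. If $p=0$, it is at most $\varepsilon rm$. By the choice of $\tau$, these terms have total expectation at most $m$.

All error terms together are at most $\frac12(m+3rm+rm\ln2+m)\le3rm$. This proves (13). ∎

*Proof of Theorem 2.* Fix $d'>d(\lambda)$. Take $\mu,K,\rho$ from Lemma 1 and $c$ from Lemma 2.

The cluster averages of the outputs in layer $L-1$ are a sufficient statistic for $\mathbf s_{L-1}$, and their noise variance is $1/n$. By Fano's inequality, it suffices to bound $I_{L-1}(1/n)$ uniformly over codes.

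Apply (12) with $W=\mathbf s_{L-1}+\sqrt{c/n}\,\boldsymbol\xi$, where $\boldsymbol\xi$ is standard Gaussian, and with $\boldsymbol\Gamma=-\sqrt c\,\mathbf I$. This gives

$$
I_{L-1}(1/n)\le I_{L-1}(c/n)+\tfrac r2\big(1+\ln(1+c)\big).
$$

For $l\ge2$ we have $E|\mathbf s_l|^2\le Frm$, and hence $I_l(t)\le\frac r2\ln(1+F/t)$.

Let

$$
p=\min\Big\{\Big\lfloor\frac{L-3}K\Big\rfloor,\ \Big\lfloor\frac{\ln(n/c^2)}{\ln\rho}\Big\rfloor\Big\}.
$$

Since $\ln\rho=K/\mu$ and $\mu\le\lambda$, we have $p\ln\rho=(1-o(1))\ln n$. Apply (13) and (9) at the resolutions $t=c\rho^i/n$, $i=0,\dots,p-1$, moving back $K$ layers each time. We obtain

$$
\begin{aligned}
I_{L-1}(1/n)&\le p\Big(\frac{d'}2\ln\rho+3r\Big)+\frac r2\ln\Big(1+\frac{Fn}{c\rho^p}\Big)+O(1)\\
&=\Big(d'+\frac{6r\mu}K+o(1)\Big)\frac12\ln n .
\end{aligned}
$$

Let $n\to\infty$, then $K\to\infty$, and finally $d'\downarrow d(\lambda)$. ∎

**Remark 2.** The proof uses nothing about the terminals. The bound holds even if the source has unlimited power and the destination sees all outputs of the last relay layer.

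### C. Lower Bound to Achievable Rate

Two difficulties remain. A scheme that preserves volume may still crush some directions, and forwarded noise accumulates with depth. We handle the first by permuting the singular directions, and the second by regenerating a small part of the signal in each layer.

**Theorem 3.**

*(a) In the bounded-SNR regime with $\lambda<\infty$, linear relays achieve the rate $(d(\lambda)-o(1))\frac12\ln n$ with $r$-antenna terminals. If $\mathbf H$ has rank one, they do so with single-antenna terminals as well.*

*(b) For fixed $\mathbf H$ and $n\to\infty$, uniformly in $L\ge3$,*

$$
C(n,L)\ge(d(\infty)-o(1))\tfrac12\ln n,\qquad C_1(n,L)\ge(\min\{1,d(\infty)\}-o(1))\tfrac12\ln n .
$$

*Proof.* Put $h=\min\{1,\min_{k,j}|h_{kj}|\}$ and $\kappa=r+\lceil h^{-2}\rceil$. Fix a $(K,m)$ ANC scheme and $D\ge1$ nonzero singular values, with pair $(\alpha,\chi)$. If $\chi>0$, scale down the local matrices until $\chi=0$. Implied constants below depend on $\mathbf H$ and on this scheme, but not on $n$ or $L$.

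Write $\mathbf T\mathbf V=\mathbf U\boldsymbol\Sigma$, where $\mathbf U$ and $\mathbf V$ have $D$ orthonormal columns and $\boldsymbol\Sigma$ is the diagonal matrix of the chosen singular values. Let $\boldsymbol\Pi$ be the cyclic shift of $D$ coordinates, and put $\mathbf Q=\boldsymbol\Pi\boldsymbol\Sigma$. Then

$$
\mathbf Q^D=(\det\boldsymbol\Sigma)\,\mathbf I=e^{\chi Km/2}\,\mathbf I. \tag{15}
$$

In particular, the nonnegative powers of $\mathbf Q$ are bounded.

Time is divided into frames. A frame carries several *packets* $\mathbf w\in\mathbb R^D$, and on every hop different packets occupy disjoint channel uses.

*1) Linear transport.* A *segment* consists of $K+1$ steps, one per layer. At its start, each relay can recover the packet $\mathbf w$, apart from noise, by a linear map of norm at most $1/h$.

In step 1, the relays of cluster $k$ form the $k$th block of $\mathbf V\mathbf w$, and we say that they *hold* this block. In the other steps they hold the block that they receive. They transmit as follows.

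- In step $j\le K$, cluster $k$ sends $\mathbf B_{j,k}$ times what it holds. All clusters share the same $m$ uses.
- In step $K+1$, the layer holds $\mathbf U\boldsymbol\Sigma\mathbf w$. The clusters send their blocks unchanged, one after another, in $rm$ uses.

Every relay of the next layer divides by the channel gains and applies $\boldsymbol\Pi\mathbf U^T$. This map has norm at most $1/h$ and yields $\mathbf Q\mathbf w$, so a new segment can begin.

All relays of a cluster apply the same linear map. Their noises therefore reach the next layer only through their average, which has variance $1/n$. Each such average subsequently passes through a bounded number of fixed matrices and a power of $\mathbf Q$. After $\ell$ layers, the propagated noise has variance $O(\ell/n)$.

The energy that a relay spends on its own noise is at most $m/h^2$ in step 1, and at most $m$ in each other step. Below, the packets and the propagated noise will both have variance $o(1)$. A group of $K+1$ packets, one in each step, thus requires at most

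$$
(K+r)m\ \text{ uses}\qquad\text{and}\qquad(K+h^{-2})m+o(1)\ \text{ energy per relay}. \tag{16}
$$

For large $n$, both quantities are at most $(K+\kappa)m-m/2$.

*2) The terminals.* In step $j$, after $i$ complete segments, the noiseless vector held by the layer is $\mathbf A_j\mathbf Q^i\mathbf w$, where

$$
\mathbf A_j=\mathbf H_m\mathbf B_{j-1}\cdots\mathbf H_m\mathbf B_1\mathbf V .
$$

Each $\mathbf A_j$ is injective, because $\mathbf T\mathbf V$ is.

An $r$-antenna source can start a packet at any position by sending this vector, which layer 1 then holds as received. In layer $L-1$, the clusters send what they hold in $m$ common uses, and the destination applies a left inverse of $\mathbf A_j$.

Single antennas suffice when $D\le m$. Write a left inverse of $\mathbf A_j$ in blocks as $(\mathbf C_1,\dots,\mathbf C_r)$. Let $\gamma$ be a constant bounding the norms of all the $\mathbf A_j$ and their chosen left inverses. The source sends $\gamma\mathbf Q^i\mathbf w$ in $D$ uses. Cluster $k$ of layer 1 forms what it holds by applying the $k$th block of $\mathbf A_j/\gamma$. Cluster $k$ of layer $L-1$ sends $\mathbf C_k/\gamma$ times what it holds, and the channel adds these vectors. The additional relay maps have norm at most one.

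In both cases (16) remains valid. The destination obtains $\mathbf Q^i\mathbf w$, with the appropriate $i$, in Gaussian noise of variance $O(\ell/n)$.

*3) Proof of (a).* Use frames of length $(K+\kappa)m$, each carrying $K+1$ packets that start in different steps. The packet coordinates are symbols of independent Gaussian codebooks of variance $1/\ln n$. The propagated noise has variance $O(L/n)=o(1)$. By (16) and the law of large numbers, long random codebooks satisfy (2) with probability tending to one.

A packet completes at most $L/(K+1)+1$ segments. By (15), $\|\mathbf Q^{-i}\|^2=O(e^{-\chi L/\alpha})$. After inverting $\mathbf Q^i$, the destination therefore sees each coordinate at an SNR of at least

$$
\Omega\Big(\frac{n\,e^{\chi L/\alpha}}{L\ln n}\Big)=n^{1+\lambda\chi/\alpha-o(1)} .
$$

Decoding the coordinates separately achieves

$$
\frac{K+1}{K+\kappa}\big(\alpha+\lambda\chi-o(1)\big)\frac12\ln n .
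$$

By (7), for every $K$ and $\varepsilon>0$ we can arrange $\alpha+\lambda\chi\ge d(\lambda)-\varepsilon$. Since $\kappa$ does not depend on the scheme, taking $K$ large and $\varepsilon$ small proves (a). When $\mathbf H$ has rank one, $D\le m$ holds automatically.

*4) Regeneration.* For (b), take a pair with $\chi=0$, so that $\mathbf Q^D=\mathbf I$. Put

$$
b=\lceil\ln n\rceil,\qquad N=D(K+1)b^5 .
$$

Let $q$ be the largest integer with $Nb^{2q+3}\le n$. Then $q\le b$ and $q\ln b=(1-o(1))\frac12\ln n$.

Each coordinate of a packet is now a superposition

$$
w=\sum_{i=1}^qb^{-i}c_i .
$$

The $c_i$ are symbols of independent unit-variance Gaussian codebooks, each of rate $R_0=\frac12\ln(b^2/3)$ per frame. Different coordinates and packets use independent codebooks.

A packet repeats a cycle of $N+q+1$ layers. The first $N$ layers form $Db^5$ segments. Since $\mathbf Q^D=\mathbf I$, they deliver $\mathbf w$ itself, with propagated noise of variance $O(N/n)$.

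The remaining layers are regeneration steps $0,\dots,q$, in which only cluster 1 transmits. Except in step $q$, it divides everything it sends by $h_{11}$. Define

$$
u_i=b\sum_{j\ge i}b^{i-j}c_j,\qquad\text{so that}\qquad u_1=b^2w,\quad u_{i+1}=b(u_i-bc_i).
$$

For each coordinate, every relay of cluster 1 acts as follows.

- In step 0, it sends $b^2$ times its noisy version of $w$.
- In step $i\ge1$, it receives a noisy version $y$ of $u_i$. In separate uses it receives noisy versions of $bc_1,\dots,bc_{i-1}$. It decodes the codewords $c_1,\dots,c_i$.
- If $1\le i<q$, it then sends $b(y-bc_i)$ and $bc_1,\dots,bc_i$ in separate uses.
- If $i=q$, it rebuilds $w$ and sends it.

If decoding is correct, cluster $k$ of the next layer receives $h_{k1}\mathbf w$ with no propagated noise, and the cycle restarts.

In step $i$, the desired signal $bc_i$ has power $b^2$. The lower levels contribute interference of power at most $b^2/(b^2-1)$, and the relay's own noise has power one. The propagated noise has variance $O(Nb^{2i+2}/n)=O(1/b)$. For large $n$ these three terms sum to less than 3. Hence $R_0$ is below the mutual information available to every decoder. The same estimate lets the destination decode $c_1,\dots,c_q$ successively from $w$ in noise of variance $O(N/n)$.

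*5) Proof of (b).* Each frame carries $N+q+1$ packets, one at each position of the cycle. We leave unused those that would be in a regeneration step at layer $1$ or at layer $L-1$. At least $N-q-1$ packets remain.

In any layer, the packets in transport form at most $Db^5$ groups as in (16). Regeneration step 0 takes $D$ uses and energy $O(b^4)$. Each later step takes $O(b)$ uses and energy $O(b^3)$. All regenerating packets together thus take $O(b^4)$ uses and energy, which is less than the total slack $Db^5m/2$ in (16) for large $n$. A frame of length $Db^5(K+\kappa)m$ therefore suffices, with strict slack in energy.

Let the codewords extend over $\nu$ frames. A transmitter stays silent if its block would exceed its energy budget, so (2) always holds.

To bound the error probability, consider an auxiliary network in which the relays are given the correct codewords after each decoding attempt and are never silenced. Over the random codebooks, its signals are jointly Gaussian and i.i.d. across frames. Each decoder sees its codeword in independent memoryless Gaussian noise, so its error probability tends to zero as $\nu\to\infty$. By the law of large numbers, so does the probability that a given transmitter exceeds its budget.

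For fixed $n$ and $L$ there are finitely many such events. If none occurs, induction over the layers shows that the actual and auxiliary networks coincide. Hence some deterministic codebooks have vanishing error probability. The rate is at least

$$
\frac{(N-q-1)\,D\,q\,R_0}{Db^5(K+\kappa)m}=\frac{K+1}{K+\kappa}\big(\alpha-o(1)\big)\frac12\ln n,
$$

and this expression does not depend on $L$.

For every $K$ and $\varepsilon>0$ we can arrange $\alpha\ge d(\infty)-\varepsilon$. Taking $K$ large gives the bound on $C$. For single-antenna terminals with $D>m$, keep only the $m$ largest of the chosen singular values. Their product is still at least one, and the bound on $C_1$ follows. ∎

The source cut gives $C_1(n,L)\le\frac12\ln(1+rn)$. Together with Theorems 2 and 3, this proves the main result.

**Theorem 4.** *Let $\mathbf H$ be a fixed real matrix without zero entries, and let $n\to\infty$ with $L/\ln n\to\lambda\in(0,\infty]$. Then*

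$$
C(n,L)=\big(d(\lambda)+o(1)\big)\tfrac12\ln n .
$$

*If $\lambda=\infty$ or $\mathbf H$ has rank one, then also*

$$
C_1(n,L)=\big(\min\{1,d(\lambda)\}+o(1)\big)\tfrac12\ln n .
$$

## V. Examples

*Example 1: Rank-One Gains and Flat Spectra*

Rank-one hops are the case in which [1, Remark 3] identifies the ANC upper bound with the cut between two layers.

**Corollary 1.** *Let $r_0=\operatorname{rank}\mathbf H$. Suppose that either*

*(i) $r_0=1$, and put $P=(\sum_k|h_{kk}|)^2$; or*

*(ii) $\mathbf H$ is normal with nonzero eigenvalues of equal modulus, and put $P=F$.*

*If $P\ge r_0$, then $d(\lambda)=r_0$ for all $\lambda$. If $P<r_0$, put $\lambda_0=1/(1+\ln(r_0/P))$. Then*

$$
d(\lambda)=\begin{cases}r_0\big(1-\lambda\ln(r_0/P)\big),&0<\lambda\le\lambda_0,\\[2pt] \lambda Pe^{1/\lambda-1},&\lambda_0\le\lambda\le1,\\[2pt] P,&1\le\lambda\le\infty.\end{cases} \tag{17}
$$

*Proof.* In case (ii), $\mathbf H^K$ has $r_0$ singular values equal to $(F/r_0)^{K/2}$. For rational $\alpha\in(0,r_0]$, let all relays use the gain $\sqrt{r_0/\alpha}$ in the same fraction $\alpha/r_0$ of the coordinates. This gives $\chi=\alpha\ln(F/\alpha)$, which is optimal by (8).

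In case (i), write $\mathbf H=\mathbf a\mathbf b^T$ with $|\mathbf a|=1$. Then

$$
\mathbf T=(\mathbf a\otimes\mathbf I)\,\mathbf M_K\cdots\mathbf M_2\,(\mathbf b^T\otimes\mathbf I)\mathbf B_1,\qquad\mathbf M_l=\sum_kh_{kk}\mathbf B_{l,k}.
$$

The leftmost factor is an isometry. Also $\|\mathbf M_l\|_F^2\le Pm$ and $\|(\mathbf b^T\otimes\mathbf I)\mathbf B_1\|_F^2\le Fm$. By (4),

$$
\chi\le\alpha\ln(P_K/\alpha),\qquad P_K=P^{1-1/K}F^{1/K}.
$$

Equality holds when $\mathbf B_{l,k}$ is $\operatorname{sgn}(h_{kk})\,\alpha^{-1/2}$ times a fixed coordinate projection of rank $\alpha m$. The Cauchy–Schwarz inequality gives $P\le F$, so $P_K$ decreases to $P$.

In both cases, therefore,

$$
d(\lambda)=\max_{0<\alpha\le r_0}\alpha\big(1-\lambda\ln^+(\alpha/P)\big).
$$

The maximizer is $\min\{r_0,P\}$ for $\lambda\ge1$, and $\min\{r_0,Pe^{1/\lambda-1}\}$ for $\lambda<1$. Substitution gives the result. ∎

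In the equal-gain network we have $r=1$, and $P=h_{11}^2$ is the received SNR. Applying Theorem 4 along subsequences gives, for fixed $P$,

$$
C(n,L)=\big(\min\{P,1\}+o(1)\big)\tfrac12\ln n\qquad\text{uniformly in }L\ge\ln n. \tag{18}
$$

To first order, all of the loss caused by depth has occurred by depth $\ln n$.

*Example 2: Thresholds for General Gains*

**Corollary 2.** *Let $\mathbf H$ have no zero entry, and let $\operatorname{sp}(\mathbf H)$ be its spectral radius.*

*(a) For $1\le\lambda\le\infty$, we have $\min\{1,\operatorname{sp}(\mathbf H)^2\}\le d(\lambda)\le F$.*

*(b) If the gains are positive and $P_{R,k}\ge1$ for every $k$, then $C_1(n,L)=(1+o(1))\frac12\ln n$ uniformly in $L\ge3$. The constant 1 in the hypothesis cannot be lowered.*

*(c) For each $\lambda\in(0,\infty]$, we have $d(\lambda)=r$ if and only if $|\det\mathbf H|\ge1$.*

*Proof.* (a) By (8), $\alpha+\lambda\min\{\chi,0\}\le\alpha+\chi\le F$. For the lower bound, take a rational $\alpha\le\min\{1,\operatorname{sp}(\mathbf H)^2\}$ and use the gain $\alpha^{-1/2}$ in a fraction $\alpha$ of the coordinates. Since $\sigma_1(\mathbf H^K)\ge\operatorname{sp}(\mathbf H)^K$, at least $\alpha m$ singular values of $\mathbf T$ are at least one.

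(b) The spectral radius of a positive matrix is at least its smallest row sum, which is $\min_k\sqrt{P_{R,k}}$. Apply (a), Theorem 3(b) and the source cut. Sharpness follows from (18).

(c) If $|\det\mathbf H|\ge1$, take identity local matrices and $D=rm$. If $\mathbf H$ is singular, use (8). Otherwise take $K=1$. Applying (4) to $\mathbf H_m\mathbf B_1$ gives

$$
\chi\le\ln(\det\mathbf H)^2-(r-\alpha)\ln\sigma_r(\mathbf H)^2+\alpha\ln(r/\alpha).
$$

When $|\det\mathbf H|<1$, the right side has a negative limit as $\alpha\to r$. The supremum in (7) is then less than $r$. ∎

In part (b), the ANC upper bound of [1] is $\frac12\ln(1+n\sum_kP_{R,k})=\frac12\ln n+O(1)$. In these networks, a received SNR of 0 dB therefore suffices to reach that value to first order at every depth, provided regeneration is allowed.

*Example 3: Comparison with Earlier Schemes and the Cut-Set Bound*

Consider the equal-gain network with fixed $P$.

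- With fixed scalar gains $\beta_i$, each layer $l\ge2$ adds at least $\sum_i\beta_i^2/\big(P(\sum_i\beta_i)^2\big)\ge1/(nP)$ to the noise-to-signal ratio. The rate is at most $\frac12\ln(1+nP/(L-2))$.
- Decode-and-forward gives at most $\frac12\ln(1+P)$.
- With independent inputs, as in the rates of [10], [11], the total signal variance received by a layer $2\le l\le L-1$ is at most $P$. The rate is at most $P/2$.

For $L\ge n$ all three rates are bounded, whereas the capacity (18) is not.

Now take $P=1/4$ and $L\ge\ln n$, so that $C=(\frac18+o(1))\ln n$. We show that the cut-set bound, taken over all cuts, is at least $(\frac14-o(1))\ln n$. As in [8], we use equally correlated inputs within a layer.

Fix a small $\delta>0$. Let $x_{l,i}=\sqrt\delta\,X_l+\sqrt{1-\delta}\,W_{l,i}$, where all $X_l$, all $W_{l,i}$ and the source input are independent standard Gaussians. Consider a cut with $n_l$ relays of layer $l$ on the destination side, and put $n_0=0$ and $n_L=n$. Its value is at least

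$$
\sum_{l=0}^{L-1}\tfrac12\ln\big(1+\tfrac14n_{l+1}v_l\big).
$$

Here $v_0=1$, and for $l\ge1$, $v_l$ is the variance of $\bar x_l$ given the $n_l$ inputs on the destination side. Keeping only the uncertainty in $X_l$ gives

$$
v_l\ge\Big(1-\frac{n_l}n\Big)^2\frac{1-\delta}{n_l+1/\delta}.
$$

Hence $v_l\ge\theta/\max\{n_l,\delta^{-2}\}$ whenever $n_l\le\delta n$, where $\theta=(1-\delta)^4$.

Let $l_2$ be the first index with $n_l>\delta n$, and let $l_1$ be the last earlier index with $n_l\le\delta^{-2}$. Concavity and $1+x/4\ge\sqrt x$ give $\ln(1+\theta x/4)\ge\frac\theta2\ln x$. With this bound, the terms $l_1\le l<l_2$ telescope to at least $\frac\theta4\ln(\delta^3n)$. Letting $n\to\infty$ and then $\delta\to0$ proves the claim.

## VI. Conclusion

We determined, up to $o(\ln n)$, the capacity of clustered layered networks with a fixed gain matrix without zero entries, when $L/\ln n\to\lambda\in(0,\infty]$. At fine resolution, the power constraint forces every code to act as block ANC, so no code can beat the dimension $d(\lambda)$ of the linear schemes. Nonlinear processing is needed only to remove accumulated noise, and it takes a vanishing share of time and energy.

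For general $\mathbf H$, formula (7) is multi-letter, and we do not know whether it is computable. The size of the $o(\ln n)$ term, gains that vary from layer to layer, and fading are not treated here.
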